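\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ee}{\mathrm{e}}
\DeclareMathOperator{\logit}{logit}

\begin{document}

\title[Sandwiching ferromagnetic exponential random graphs]{Ferromagnetic Exponential Random Graphs are sandwiched between Erd\H{o}s--R\'enyi graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies all strictly positive distributions on simple graphs with $n$ vertices which are invariant under relabeling and satisfy the FKG lattice condition. The class contains every exponential random graph model with non-negative interaction coefficients, with any number of subgraphs, of any size, and with any dependence on $n$. Such a graph is shown to lie, with high probability, between two Erd\H{o}s--R\'enyi graphs whose parameters are close to a single random number $p$. The gap between the two parameters has a bound free of the model, which is $o(\min(p,1-p))$ whenever $n\min(p,1-p)\gg(\log n)^6$. No assumption is made on the temperature, and critical points and phase coexistence are allowed. For the same class, a uniform concentration inequality is obtained for all the degrees, and the log partition function is given by a one dimensional variational formula with error $O(n^{8/5}\log^3n)$.
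\end{abstract}

\maketitle

\section{Introduction}

Exponential random graph models (ERGMs) are meant to describe networks with features that the Erd\H{o}s--R\'enyi model lacks, such as clustering or unequal degrees. The natural way to produce a feature is to reward the subgraphs which display it. In the examples understood so far this does not work well. For the two star model with a positive two star parameter, Mukherjee \cite{M} used auxiliary variables to show that, away from one critical point, all the scaled degrees are close to a common value. That paper ends by asking whether the same is true of other ERGMs, such as the edge triangle model, to which its method does not apply.

This paper shows that a much stronger conclusion follows from just two properties of the two star model: its symmetry, and the fact that edges attract each other. Once the mean degrees of the graph and of its complement exceed a power of $\log n$, any model with these properties is an Erd\H{o}s--R\'enyi graph with a random parameter, up to a small relative change of that parameter.

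\subsection{Definition of a ferromagnetic ERGM}

Let $\mathcal E$ be the set of the $N=\binom n2$ pairs in $[n]=\{1,\dots,n\}$, and identify a graph $x$ with its edge set $x\subset\mathcal E$. Write $d_i(x)$ for the degree of $i$, and $\rho(x)=|x|/N$ for the edge density. For $U\subset[n]$, let $x[U]$ be the induced graph, $E_U(x)$ its number of edges, and $\rho_U(x)=E_U(x)/\binom{|U|}2$.

A real valued Hamiltonian $H$ defines the distribution $\P(x)=\ee^{H(x)}/Z$. A sample from $\P$ is denoted by $X$, and the argument $X$ is often omitted. Set
\[
\partial_eH(x):=H(x\cup\{e\})-H(x\setminus\{e\}),\qquad \pi_e(x):=\frac{\ee^{\partial_eH(x)}}{1+\ee^{\partial_eH(x)}}.
\]
Thus $\pi_e$ is the conditional probability that $e$ is present, given the rest of the graph.

\begin{defn}\label{def}
The distribution $\P$ is \emph{ferromagnetic} if
\begin{enumerate}
\item[(a)] $H$ is invariant under all permutations of the vertices, and
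\item[(b)] $\partial_eH(x)\le\partial_eH(y)$ for all $e\in\mathcal E$ and all $x\subset y$.
\end{enumerate}
\end{defn}

Condition (b) is equivalent to the FKG lattice condition $\P(x\cup y)\P(x\cap y)\ge\P(x)\P(y)$, known in statistics as $\mathrm{MTP}_2$. The main example is
\begin{equation}\label{ergm}
H(x)=\beta_1|x|+\sum_{G}\beta_G\cdot\#\{\text{copies of }G\text{ in }x\},\qquad \beta_1\in\mathbb R,\quad\beta_G\ge0.
\end{equation}
Here the sum may run over all graphs with at most $n$ vertices, and no scaling is imposed on the coefficients. Other examples are $H=\sum_ig(d_i)$ with $g$ convex, and the random cluster model on the complete graph with cluster weight at least $1$.

\subsection{Previous work}

Most of the literature treats \eqref{ergm} with a fixed list of subgraphs and fixed parameters in the dense scaling.

\begin{itemize}
\item Chatterjee and Diaconis \cite{CD} showed that these models are close in the cut metric to mixtures of Erd\H{o}s--R\'enyi graphs, and reduced the limiting free energy to a scalar problem.
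\item Bhamidi, Bresler and Sly \cite{BBS} controlled all the $\pi_e$ simultaneously at high temperature. Bresler, Nagaraj and Nichani \cite{BNN} did so in the non-degenerate dominant phases at low temperature. For those models such control yields a sandwich between two Erd\H{o}s--R\'enyi graphs, and these are the closest earlier results.
\item Winstein \cite{W} showed that a non-critical phase is at Hamming--Wasserstein distance $O(n^{3/2})$ from an Erd\H{o}s--R\'enyi graph, and that this is sharp in general. Fluctuations are studied in \cite{MX} for the two star model and in \cite{MZ} at critical points.
\end{itemize}

Parameters which vary with $n$ have been treated for special models, such as the random triangle model \cite{J}, or under growth conditions by nonlinear large deviations \cite{CDe,EG}. Cook and Dembo \cite{CoD} describe sparse models built from slowly growing functions of subgraph counts, which in general do not satisfy (b). In another direction, the exact conditional independence structure of $\mathrm{MTP}_2$ distributions is studied in \cite{F}, and that of exchangeable networks in \cite{S}.

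The approximation results above all use the explicit form of the Hamiltonian, and their constants depend on it. The results below use only Definition \ref{def}. For a fixed non-critical dense model, the rate in \cite{W} is better than the one obtained here.

\subsection{Outline}

Throughout, set
\begin{equation}\label{width}
\tau:=\frac{(\log n)^6}{n},\qquad v(p):=\min(p,1-p),\qquad w(p):=\tau^{1/5}\big(v(p)+\tau\big)^{4/5}.
\end{equation}
Note that $w(p)=o(v(p))$ when $nv(p)\gg(\log n)^6$. The main result, Theorem \ref{sandwich}, couples any ferromagnetic $X$ with a random $p$ and two graphs which are Erd\H{o}s--R\'enyi given $p$, so that with high probability
\[
G\big(n,p-Cw(p)\big)\subset X\subset G\big(n,p+Cw(p)\big).
\]
The constant $C$ does not depend on $H$. The term ``sandwich'' for such a coupling is taken from the work of Kim and Vu \cite{KV} on random regular graphs.

Section 2 introduces the auxiliary variable $p$ and reduces the sandwich to an estimate on the $\pi_e$. Section 3 states and proves the main results, including the concentration of all degrees asked for in \cite{M}. Section 4 locates the possible edge densities through a scalar variational problem. Section 5 gives a consequence for clustering, and examples which show the role of the hypotheses. One estimate, on the densities of large induced subgraphs, is proved in the appendix.

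\section{Simplifying the model}

\subsection{Consequences of the lattice condition}

The following standard facts hold for a strictly positive distribution on the subsets of a finite set which satisfies the lattice condition.

\begin{itemize}
\item Two increasing functions have non-negative covariance (the FKG inequality \cite{FKG}). Hence multiplying by a positive increasing function and normalizing gives a stochastically larger distribution.
\item The lattice condition is preserved by conditioning on the values of some coordinates, by multiplying by the exponential of a linear function, and by passing to complements. It is also inherited by marginals \cite{KR}.
\end{itemize}

In particular, the complement of a ferromagnetic graph is ferromagnetic. If $A,B\subset[n]$ are disjoint, then $X[A]$ is ferromagnetic, both unconditionally and given $X[B]$. Also, adding edges one at a time gives
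\begin{equation}\label{super}
H(x\cup S)\ge H(x)+\sum_{e\in S}\partial_eH(x)\qquad\text{for }S\subset\mathcal E\setminus x.
\end{equation}
With $\logit q=\log\frac q{1-q}$, the following elementary bound will also be used:
\begin{equation}\label{logit}
|\logit s-\logit q|\le\varepsilon\le1\quad\Longrightarrow\quad|s-q|\le2\varepsilon v(q).
\end{equation}

\subsection{Reduction to bounded log odds}

Definition \ref{def} puts no bound on $\partial_eH$. A very small amount of noise supplies one.

\begin{lem}\label{noise}
Let $\P$ be ferromagnetic, $n\ge2$ and $b\ge1$. There is a ferromagnetic $\P'$, with Hamiltonian $H'$ and conditional probabilities $\pi'_e$, such that $|\partial_eH'|\le b\log n$ everywhere,
\[
\sum_x|\P(x)-\P'(x)|\le n^{2-b},\qquad\text{and}\qquad\P\Big(\max_e|\pi_e-\pi_e'|>\frac1n\Big)\le n^{5-b}.
\]
\end{lem}

\begin{proof}
Obtain $X'$ from $X$ by flipping each pair independently with probability $n^{-b}\le1/2$, and let $\P'$ be its law. The joint law of $(X,X')$ satisfies the lattice condition, so $\P'$ is ferromagnetic. Also $\pi'_e\in[n^{-b},1-n^{-b}]$, and $X\ne X'$ with probability at most $Nn^{-b}$. This gives the first two bounds.

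For $z\subset\mathcal E\setminus\{e\}$, let $P(z)=\P(z)+\P(z\cup\{e\})$, and define $P'(z)$ likewise. Then
\[
P(z)|\pi_e(z)-\pi'_e(z)|\le|\P(z\cup\{e\})-\P'(z\cup\{e\})|+|P(z)-P'(z)|.
\]
Summing over $z$ gives $\E|\pi_e-\pi'_e|\le2n^{2-b}$. Markov's inequality and a union bound finish the proof.
\end{proof}

\subsection{Introducing the auxiliary variable}

The distribution $\P$ may mix many phases. The phase will be selected by a noisy observation of the edge density. Given i.i.d.\ uniform variables $(U_e)_{e\in\mathcal E}$ on $(0,1)$, write
\[
G(s):=\{e:U_e\le s\},\qquad s\in\mathbb R.
\]
This is an Erd\H{o}s--R\'enyi graph, which is empty for $s\le0$ and complete for $s\ge1$.

\begin{lem}\label{aux}
Let $n\ge3$ and $K\ge1$, and suppose $\P(\max_e|\pi_e-\rho|>Kw(\rho))\le\alpha$. Then $X\sim\P$, a random $p\in[0,1]$, and i.i.d.\ uniform $(U_e)$ independent of $p$ can be constructed together so that, with probability at least $1-n^3(\alpha+\ee^{-\sqrt n/4})$,
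\[
|\rho(X)-p|\le1/n\qquad\text{and}\qquad G(p-12Kw(p))\subset X\subset G(p+12Kw(p)).
\]
\end{lem}

\begin{proof}
Put $\gamma=n^{-1/2}$. Since $\tau\ge1/n$, one has $w(s)\ge\max(1/n,\gamma v(s))$, and $w(s)\le2w(s')$ whenever $|s-s'|\le1/n$.

Let $\xi$ have density $\frac12\ee^{-|t|}$ and be independent of $X$. Set $\tilde p=\rho(X)+\xi/(\gamma N)$, and let $p$ be the point of $[0,1]$ nearest to $\tilde p$. Given $\tilde p$, the law of $X$ is proportional to $\P(x)\exp(-\gamma|N\tilde p-|x||)$. Its conditional edge probabilities $\tilde\pi_e$ therefore satisfy $|\logit\tilde\pi_e-\logit\pi_e|\le\gamma$.

Let $\mathcal B$ be the event that $|\tilde p-\rho|>1/n$ or $\max_e|\pi_e-\rho|>Kw(\rho)$. It has probability at most $\alpha':=\alpha+\ee^{-\sqrt n/4}$. Outside $\mathcal B$, \eqref{logit} gives $|\tilde\pi_e-\pi_e|\le2\gamma v(\pi_e)\le4Kw(\rho)$, and so $|\tilde\pi_e-p|\le11Kw(p)$.

Order $\mathcal E$, and let $\mathcal H_e$ be the $\sigma$-field generated by $\tilde p$ and the states of the pairs before $e$. Then $r_e:=\P(e\in X\mid\mathcal H_e)=\E[\tilde\pi_e\mid\mathcal H_e]$ satisfies
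\[
|r_e-p|\le11Kw(p)+\P(\mathcal B\mid\mathcal H_e).
\]
By Markov's inequality, the last term is at most $1/n$ for every $e$, except with probability $Nn\alpha'$.

Finally, the pair $(\tilde p,X)$ can be generated as follows. Draw $\tilde p$ from its marginal law, draw $(U_e)$ independently, and successively put $e\in X$ if and only if $U_e\le r_e$. Since $1+Nn\le n^3$, this is the required coupling.
\end{proof}

\section{Statement and proofs of main results}

The main results are the following three theorems. None of their constants depends on $\P$.

\begin{thm}\label{sandwich}
For every $a>0$ there is $C=C(a)$ such that the following holds for all $n\ge C$ and all ferromagnetic $\P$. One can construct together $X\sim\P$, a random $p\in[0,1]$, and i.i.d.\ uniform $(U_e)$ independent of $p$, so that with probability at least $1-n^{-a}$,
\[
|\rho(X)-p|\le1/n\qquad\text{and}\qquad G\big(p-Cw(p)\big)\subset X\subset G\big(p+Cw(p)\big).
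\]
\end{thm}

\begin{thm}\label{local}
For every $a>0$ there is $C=C(a)$ such that for all $n\ge C$ and all ferromagnetic $\P$,
\[
\P\Big(\max_{e\in\mathcal E}|\pi_e(X)-\rho(X)|>Cw(\rho(X))\Big)\le n^{-a}.
\]
\end{thm}

\begin{thm}\label{degrees}
There are absolute constants $c,C>0$ such that for all $n\ge2$, all ferromagnetic $\P$, all $i\in[n]$ and all $q,\delta\in(0,1]$,
\[
\P\Big(v(\rho)\le q,\ \Big|\frac{d_i}{n-1}-\rho\Big|>\delta q\Big)\le C\exp\Big(-\frac{c\,\delta^2nq}{\log(2/q)}\Big).
\]
In particular, $\P\big(\max_i|\frac{d_i}{n-1}-\rho|>\delta\big)\le Cn\ee^{-c\delta^2n}$.
\end{thm}

The proofs start from a lemma which says that a large induced subgraph has nearly the density of the whole graph. Its proof is in the appendix, and uses only Section 2.1.

\begin{lem}\label{block}
There are absolute constants $c_0\in(0,1]$ and $n_0$ with the following property. Let $n\ge n_0$, let $\P$ be ferromagnetic, and let $U,V\subset[n]$ each have at least $\lfloor n/4\rfloor$ elements. Then for $q\in[n^{-2},1]$ and $t>0$,
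\[
\P\big(|\rho_U-\rho|\ge t,\ v(\rho_V)\le2q\big)\le11\exp\Big(-\frac{c_0Nt^2}{(q+t)\log(2/q)}\Big).
\]
\end{lem}

Symmetry alone would give an exponent of order $n$ for fixed $q$ and $t$. The point of Lemma \ref{block} is the order $n^2$, which is enough to control a single vertex.

\begin{proof}[Proof of Theorem \ref{degrees}]
By increasing $C$, one may assume that $n$ is large and $q\ge1/n$. Split $[n]\setminus\{i\}$ into sets $B,B'$ whose sizes differ by at most one. For $j\notin B$, let $\bar d_j(B)$ be the fraction of $B$ joined to $j$. Then $d_i/(n-1)$ is a convex combination of $\bar d_i(B)$ and $\bar d_i(B')$.

Lemma \ref{block} bounds the probability that $v(\rho)\le q$ while $\rho_B$ or $\rho_{B'}$ differs from $\rho$ by at least $\delta q/2$. So it suffices to bound $\P(\mathcal A_i)$, where
\[
\mathcal A_j:=\{\bar d_j(B)\ge\rho_B+\delta q/2,\ v(\rho_B)\le2q\},\qquad j\in A:=[n]\setminus B.
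\]
Lower deviations and the set $B'$ are treated in the same way.

Given $X[B]$, the events $\mathcal A_j$ are increasing and have equal probabilities. The inequalities of Jensen and FKG give
\[
\P(\mathcal A_i)^{|A|}\le\E\big[\P(\mathcal A_i\mid X[B])^{|A|}\big]\le\P\Big(\bigcap_{j\in A}\mathcal A_j\Big).
\]
On this intersection, the density $\rho_{AB}$ of edges between $A$ and $B$ is at least $\rho_B+\delta q/2$. Since $|A||B|\ge N/2$, one has $|\rho_{AB}-\rho|\le\max(|\rho_A-\rho|,|\rho_B-\rho|)$. This maximum is therefore at least $\delta q/4$. By Lemma \ref{block} with $V=B$, the intersection has probability at most
\[
22\exp\Big(-\frac{c_0N\delta^2q}{20\log(2/q)}\Big).
\]
Taking the $|A|$-th root completes the proof.
\end{proof}

Theorem \ref{local} is harder, because $\pi_e$ need not be a function of degrees or of small subgraph counts. The argument is by contradiction. If $\pi_e$ is too large with polynomially small probability, then there is a set of graphs, not too unlikely, in which each pair separately can be given a large $\pi_e$ by adding a few edges. By symmetry, one small addition then does this for all absent pairs at once. But such graphs are extremely unlikely. The next three lemmas supply these three steps.

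The first is a form of the exponential steepness inequality of Grimmett and Piza \cite{GP}; see also \cite[Chapter 2]{Gr}.

\begin{lem}\label{steep}
Let $\Q$ be strictly positive and satisfy the lattice condition, and let $\mathcal A$ be a non-empty increasing event. Let $D(x)$ be the least number of elements whose addition puts $x$ in $\mathcal A$. Then for $\lambda>0$,
\[
\Q(\mathcal A)\,\E_\Q\,\ee^{\lambda(|X|+D(X))}\le\E_\Q\,\ee^{\lambda|X|}.
\]
\end{lem}

\begin{proof}
The function $|x|+D(x)=\min\{|y|:y\supset x,\ y\in\mathcal A\}$ is increasing, and $D=0$ on $\mathcal A$. Apply the FKG inequality to $1_{\mathcal A}$ and $\ee^{\lambda(|x|+D(x))}$.
\end{proof}

The second lemma is deterministic, and is the central step. It rests on the observation that any $k$ added edges can be moved, by relabeling, onto $k$ vertices which are joined to everything.

\begin{lem}\label{swap}
Let $\P$ be ferromagnetic, with $|\partial_eH|\le L$ everywhere. Let $k\ge1$ be an integer, and let $A\subset[n]$ have $|A|\le n-k$. Suppose that a graph $x$ and $\theta\in\mathbb R$ have the following property: for each pair $e\subset A$ there is $T_e\subset\mathcal E$ with $|T_e|\le k$ and $\partial_eH(x\cup T_e)\ge\theta$. Then for every $\delta>0$ there is $y\supset x$ such that
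\[
|y\setminus x|\le kn+\frac{2k(k+1)nL}{\delta},\qquad\text{and}\qquad\partial_eH(y)\ge\theta-\delta\ \text{ for all }e\subset A\text{ with }e\notin y.
\]
\end{lem}

\begin{proof}
Since $\partial_eH$ does not depend on the state of $e$, one may assume $e\notin T_e$. Fix $W\subset[n]\setminus A$ with $|W|=k$, and let $S$ be the set of all pairs which meet $W$, so that $|S|\le kn$. The first claim is that for every graph $z$ and every $e\subset A$,
\begin{equation}\label{move}
\partial_eH\big((z\cup T_e)\setminus S\big)\le\partial_eH(z\cup S).
\end{equation}
Each pair in $T_e\setminus S$ has an endpoint outside $e$. Choosing one such endpoint for each pair gives a set $V$ of at most $k$ vertices, disjoint from $e\cup W$. Let $\sigma$ exchange $V$ with a subset of $W$ and fix all other vertices.

Consider an edge $f$ of $(z\cup T_e)\setminus S$. If $f$ meets $V$, then $\sigma f\in S$. Otherwise $f$ meets neither $V$ nor $W$, so $f\notin T_e$ and $\sigma f=f\in z$. Thus $\sigma$ maps $(z\cup T_e)\setminus S$ into $z\cup S$. As $\sigma$ fixes $e$, both parts of Definition \ref{def} together give \eqref{move}.

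Now consider the potential
\[
\psi(z):=H(z\cup S)-H(z\setminus S).
\]
It satisfies $|\psi|\le knL$ and does not depend on the pairs in $S$. It is increasing, because adding $f\notin S$ changes it by $\partial_fH(z\cup S)-\partial_fH(z\setminus S)\ge0$.

Start from $z=x$. As long as there is a pair $e\subset A$ with $e\notin z$ and $\partial_eH(z\cup S)<\theta-\delta$, replace $z$ by $z\cup T_e\cup\{e\}$. Adding $T_e$ does not decrease $\psi$. Adding $e$ afterwards increases $\psi$ by
\[
\partial_eH(z\cup T_e\cup S)-\partial_eH\big((z\cup T_e)\setminus S\big)\ge\theta-\partial_eH(z\cup S)>\delta,
\]
where $z\supset x$ and \eqref{move} were used. So the procedure stops after at most $2knL/\delta$ steps, each of which adds at most $k+1$ edges. Take $y=z\cup S$ for the final $z$.
\end{proof}

The third lemma shows that the absent edges cannot all have odds above those which correspond to the density.

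\begin{lem}\label{sprinkle}
If $\P$ is ferromagnetic, $A\subset[n]$ and $u\in(0,1)$, then
\[
\E\Big[(1-u)^{E_A(X)}\prod_{e\subset A,\ e\notin X}\big(1+u\,\ee^{\partial_eH(X)}\big)\Big]\le1.
\]
\end{lem}

\begin{proof}
Expand the product as a sum over sets $S$ of absent pairs in $A$. By \eqref{super}, the term indexed by $(x,S)$ is at most $\P(x\cup S)u^{|S|}(1-u)^{E_A(x)}$. Grouping these terms according to $y=x\cup S$ gives
\[
\sum_y\P(y)\sum_{S\subset y[A]}u^{|S|}(1-u)^{E_A(y)-|S|}=1.\qedhere
\]
\end{proof}

The three steps are combined in the following lemma.

\begin{lem}\label{key}
For every $b\ge1$ there is $C_b\ge1$ with the following property. Let $n\ge C_b$, and let $\P$ be ferromagnetic with $|\partial_eH|\le L:=b\log n$ everywhere. Let $q\in(0,1)$ and $\varepsilon\in(0,1]$ satisfy $\varepsilon^5v(q)\ge C_b\tau$. Then for each $e\in\mathcal E$,
\begin{equation}\label{keybound}
\P\big(\rho\le q,\ v(\rho)\le v(q),\ \partial_eH(X)>\logit q+\varepsilon\big)\le3n^{-b}.
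\end{equation}
\end{lem}

\begin{proof}
In this proof $C$ denotes constants which depend only on $b$, and $C_b$ is chosen large compared with them. Set
\[
v=v(q),\quad\theta=\logit q+\varepsilon,\quad\eta=\frac\varepsilon{200},\quad t=\eta v,\quad\lambda=\frac{c_0\eta}{8\log n},\quad\Lambda=\lambda Nt.
\]
The hypothesis gives $v\ge2/n$, $\varepsilon\ge n^{-1/5}$ and $n\le\Lambda\le\eta^2Nv$. For $z\ge t$ one has $z/(v+z)\ge\eta/2$. So for $U,V$ as in Lemma \ref{block},
\begin{equation}\label{tail}
\P\big(|\rho_U-\rho|\ge z,\ v(\rho_V)\le2v\big)\le11\ee^{-4\lambda Nz},\qquad z\ge t.
\end{equation}

Fix a set $B$ of $\lfloor n/4\rfloor$ vertices disjoint from $e$. Let $A=[n]\setminus B$, so that $\binom{|A|}2\ge N/2$. Let $\mathcal F$ be the event, determined by $X[B]$, that
\[
\rho_B\le q+t,\qquad v(\rho_B)\le2v,\qquad\P\big(\partial_eH(X)>\theta\mid X[B]\big)\ge n^{-b}.
\]
On the event in \eqref{keybound}, the first two conditions hold unless $|\rho_B-\rho|\ge t$. So the probability in \eqref{keybound} is at most $11\ee^{-4\Lambda}+n^{-b}+\P(\mathcal F)$. It remains to show that $\P(\mathcal F)\le n^{-b}$. Suppose the contrary.

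\smallskip
\emph{Step 1: each pair can be raised separately.}
Let $k=\lceil(b+2)\lambda^{-1}\log n\rceil$, so that $k\le C\varepsilon^{-1}\log^2n\le|B|$. Let $\mathcal G$ be the event that for every pair $f\subset A$ there is $T_f$ with $|T_f|\le k$ and $\partial_fH(X\cup T_f)>\theta$.

By symmetry, on $\mathcal F$ every increasing event $\{\partial_fH>\theta\}$ with $f\subset A$ has conditional probability at least $n^{-b}$ given $X[B]$. Apply Lemma \ref{steep} to this conditional law, and sum over $f$. On $\mathcal F$ this gives
\[
\E\big[\ee^{\lambda|X|}1_{\mathcal G^c}\mid X[B]\big]\le Nn^b\ee^{-\lambda k}\,\E\big[\ee^{\lambda|X|}\mid X[B]\big]\le\tfrac12\E\big[\ee^{\lambda|X|}\mid X[B]\big].
\]
Hence $Y:=\ee^{\lambda N(\rho-\rho_B)}1_{\mathcal F}$ satisfies $\E[Y1_{\mathcal G}]\ge\frac12\E Y$.

Let $\Delta=\max(|\rho_A-\rho|,|\rho_B-\rho|)$. It takes at most $n^4$ values, so \eqref{tail} with $V=B$ gives
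\[
\E\big[\ee^{\lambda N\Delta}1_{\mathcal F\cap\{\Delta\ge t\}}\big]\le22n^4\ee^{-3\Lambda}.
\]
In particular $\mathcal F\cap\{\Delta<t\}$ has probability at least $n^{-b}/2$. On this event $\ee^{-\Lambda}\le Y\le\ee^\Lambda$. Therefore the event $\mathcal A:=\mathcal F\cap\mathcal G\cap\{\Delta<t\}$ satisfies
\[
\P(\mathcal A)\ge\ee^{-\Lambda}\Big(\tfrac14n^{-b}\ee^{-\Lambda}-22n^4\ee^{-3\Lambda}\Big)\ge\ee^{-3\Lambda}.
\]
Note that $\rho_A\le q+3t$ on $\mathcal A$.

\smallskip
\emph{Step 2: all absent pairs can be raised together.}
For each $x\in\mathcal A$, let $y(x)$ be given by Lemma \ref{swap} with $\delta=\varepsilon/2$. It is obtained by adding at most $J:=Cn\varepsilon^{-3}\log^5n$ edges. If $C_b$ is large enough, the hypothesis gives
\[
J(L+2\log n)\le\eta^2Nv.
\]
Now $\P(y(x))\ge\ee^{-JL}\P(x)$, and each graph equals $y(x)$ for at most $n^{2J}$ graphs $x$. So $\mathcal Y:=\{y(x):x\in\mathcal A\}$ satisfies
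\begin{equation}\label{lower}
\P(\mathcal Y)\ge\exp(-3\Lambda-\eta^2Nv)\ge\exp(-10^{-4}\varepsilon^2Nv).
\end{equation}
Since $J\le tN/2$, every $y\in\mathcal Y$ has $\rho_A(y)\le q+4t$. It also has $\partial_fH(y)\ge\logit q+\varepsilon/2$ for all absent $f\subset A$.

\smallskip
\emph{Step 3: the set $\mathcal Y$ is less likely than this.}
Apply Lemma \ref{sprinkle} with $u=\varepsilon(1-q)/20$. For $y\in\mathcal Y$ and absent $f\subset A$,
\[
\rho_A(y)\le q\Big(1+\frac\varepsilon{50}\Big),\qquad1-\rho_A(y)\ge(1-q)\Big(1-\frac\varepsilon{50}\Big),\qquad u\,\ee^{\partial_fH(y)}\ge\frac{\varepsilon q}{20}\Big(1+\frac\varepsilon2\Big).
\]
Use $\log(1+z)\ge z(1-z/2)$ and $\log(1-u)\ge-u(1+u)$. On $\mathcal Y$, the logarithm of the random variable in Lemma \ref{sprinkle} is then at least
\[
\binom{|A|}2\frac{\varepsilon q(1-q)}{20}\Big[\Big(1-\frac\varepsilon{50}\Big)\Big(1+\frac\varepsilon2\Big)\Big(1-\frac\varepsilon{20}\Big)-\Big(1+\frac\varepsilon{50}\Big)\Big(1+\frac\varepsilon{20}\Big)\Big].
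\]
The bracket is at least $\varepsilon/4$, and $q(1-q)\ge v/2$. Hence $\P(\mathcal Y)\le\exp(-\varepsilon^2Nv/320)$, which contradicts \eqref{lower}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{local}]
Take $b=a+7$, and first suppose that $|\partial_eH|\le b\log n$. Put $\tau'=C_b\tau$, which is below $1/2$ for large $n$. Consider one of the $N+1$ possible values $s$ of $\rho$.

If $s>1-\tau'$, then $\pi_e\le s+\tau'$ trivially. Otherwise set $q=\max(s,\tau')$ and $\varepsilon=(\tau'/v(q))^{1/5}\le1$, and note that $v(s)\le v(q)\le v(s)+\tau'$. By Lemma \ref{key} and \eqref{logit}, outside an event of probability $3n^{-b}$, the equality $\rho=s$ implies
\[
\pi_e\le q+2\varepsilon v(q)\le s+3C_bw(s).
\]
The lower bound follows by passing to the complement graph. A union bound over $s$, $e$ and the two signs shows that $\max_e|\pi_e-\rho|\le3C_bw(\rho)$, except with probability $2n^{4-b}$.

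For general $\P$, apply this to the distribution $\P'$ of Lemma \ref{noise}. Since $w\ge1/n$, the theorem follows with constant $3C_b+1$. The failure probability is at most $2n^{4-b}+n^{2-b}+n^{5-b}\le n^{-a}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sandwich}]
Combine Lemma \ref{aux} with Theorem \ref{local}, applied with $a+4$ in place of $a$.
\end{proof}

\section{Identification of the phases}

Theorem \ref{sandwich} leaves one number to be determined, namely the edge density. Let $\mu_s$ be the law of $G(s)$, and set
\[
\mathcal L(s):=\E_{\mu_s}H-N\big[s\log s+(1-s)\log(1-s)\big],\qquad s\in[0,1].
\]
Then $\log Z-\mathcal L(s)$ is the relative entropy of $\mu_s$ with respect to $\P$, and so is non-negative. The next theorem shows that the edge density is close to an approximate maximizer of $\mathcal L$. It extends the scalar formula of \cite{CD} to all ferromagnetic distributions.

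\begin{thm}\label{scalar}
For every $a>0$ there is $C=C(a)$ such that the following holds for all $n\ge C$ and all ferromagnetic $\P$. With probability at least $1-n^{-a}$, there is $s\in[0,1]$ with
\[
|s-\rho|\le Cw(\rho)\qquad\text{and}\qquad\log Z-\mathcal L(s)\le CN\big(\tau^{2/5}v(\rho)^{3/5}+\tau\log n\big).
\]
In particular, uniformly over ferromagnetic $\P$,
\[
\log Z=\max_{0\le s\le1}\mathcal L(s)+O(n^{8/5}\log^3n).
\]
\end{thm}

\begin{proof}
Let $\Phi=-\log\P\ge0$. The lattice condition gives
\begin{equation}\label{subadd}
\max\{\Phi(x\cup y),\Phi(x\cap y)\}\le\Phi(x)+\Phi(y).
\end{equation}
Use Theorems \ref{sandwich} and \ref{local} with exponent $a+10$, and put $\omega=C_1w(p)$ for a large $C_1=C_1(a)$. Let $\mathcal G$ be the event that
\begin{gather*}
|\rho-p|\le1/n,\qquad G(p-\omega)\subset X\subset G(p+\omega),\\
\max_e|\pi_e-p|\le\omega,\qquad\Phi(X)\le\log\tbinom N{|X|}+(a+12)\log n.
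\end{gather*}
The last condition fails with probability at most $(N+1)n^{-a-12}$, so $\P(\mathcal G^c)\le3n^{-a-10}$. Thus with probability at least $1-n^{-a}$, the event $\mathcal G$ holds and $\P(\mathcal G^c\mid p)\le n^{-8}$. Fix such an outcome, and call its graph $x_0$.

\smallskip
\emph{Case 1: $v(p)<2\omega$.} Here $v(\rho(x_0))\le C\tau$. By passing to complements, assume $\rho(x_0)\le C\tau$. Then $\Phi(x_0)\le CN\tau\log n$. Three independent random relabelings of $x_0$ share $N\rho(x_0)^3<1$ edges on average, so some three have empty intersection. By \eqref{subadd},
\[
\log Z-\mathcal L(0)=\Phi(\emptyset)\le3\Phi(x_0),
\]
and $s=0$ has the required properties.

\smallskip
\emph{Case 2: $v(p)\ge2\omega$.} Here $x_0$ is neither empty nor complete, and $\Phi(x_0)\le n^2$. For $n\ge5$, each of the relations ``share a vertex'' and ``are disjoint'' makes $\mathcal E$ a connected graph. So for any distinct $e,f\in\mathcal E$, some relabeling of $x_0$ contains $e$ and omits $f$. It follows that the empty graph and each one edge graph are intersections of at most $N$ relabelings of $x_0$. By \eqref{subadd}, $\max\Phi\le N^2n^2\le n^6$.

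Take $s=p+\omega$, and condition on $p$, so that $G(s)\sim\mu_s$. On $\mathcal G$ one has $\logit s-\partial_eH(X)\le8\omega/v(p)$ for all $e$. Also $\mu_s(X)\binom N{|X|}\le1$. So on $\mathcal G$, \eqref{super} gives
\begin{align*}
\log\frac{\mu_s(G(s))}{\P(G(s))}&\le\log\frac{\mu_s(X)}{\P(X)}+\sum_{e\in G(s)\setminus X}\big(\logit s-\partial_eH(X)\big)\\
&\le(a+12)\log n+\frac{8\omega}{v(p)}\,\big|G(p+\omega)\setminus G(p-\omega)\big|.
\end{align*}
Off $\mathcal G$, the left side is at most $n^6$. Taking the conditional expectation gives
\[
\log Z-\mathcal L(s)\le(a+12)\log n+16N\omega^2/v(p)+n^{-2}.
\]
Since $2\tau\le v(p)\le2v(\rho(x_0))$, this is the required bound.
\end{proof}

\begin{remark}
Consider a fixed dense ERGM in the non-negative domain, such as the edge triangle model with a non-negative triangle parameter. By \cite[Theorems 3.2 and 4.1]{CD}, for each $\delta>0$ the edge density is within $\delta/2$ of a maximizer of the limiting scalar problem, except with probability $\ee^{-\Omega(n^2)}$. Theorem \ref{degrees} then puts all the scaled degrees within $\delta$ of that same maximizer, except with probability $\ee^{-\Omega(n)}$. This answers the closing question of \cite{M} throughout the non-negative domain, including its critical points.
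\end{remark}

\section{Examples}

\subsection{Absence of clustering}

Let a sequence of ferromagnetic models satisfy $\rho(X)/p_n\to1$ in probability, where $p_n\le1/2$ and $np_n/\log^6n\to\infty$. By Theorem \ref{sandwich}, there is $\varepsilon_n\to0$ such that
\[
G((1-\varepsilon_n)p_n)\subset X\subset G((1+\varepsilon_n)p_n)
\]
with probability tending to one. Standard results on Erd\H{o}s--R\'enyi graphs then transfer to $X$. For example, with probability tending to one, $X$ is Hamiltonian, has $(1+o(1))n^3p_n^3/6$ triangles, and has $(1+o(1))n^3p_n^2/2$ two stars. Its clustering coefficient is thus $(1+o(1))p_n$, whichever subgraphs are rewarded in \eqref{ergm}.

\subsection{The mean degree must be large}

Let $p_n=1.5(\log n)/n$, and let $\P(x)$ be proportional to
\[
\mu_{p_n}(x)\prod_i\big(1+n^{0.6}1\{d_i(x)=0\}\big).
\]
This distribution is ferromagnetic. Expanding the product shows that $X$ is obtained from $G(p_n)$ by deleting all edges at an independent random set $S$ of vertices, where a set of size $k$ has weight
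\[
n^{0.6k}(1-p_n)^{k(2n-k-1)/2}.
\]
For large $n$ this is at most $n^{-0.14k}$, so $|S|=o(n)$ in probability. The empty set has weight $1$ and the singletons have total weight $n^{0.1+o(1)}$, so $S\neq\emptyset$ with probability tending to one.

Thus $\rho(X)/p_n\to1$ and $X$ has an isolated vertex, whereas $G(0.9p_n)$ is connected with probability tending to one. A sandwich of relative width $o(1)$ can therefore fail at mean degree of order $\log n$.

\subsection{Two weaker hypotheses which do not suffice}

The lattice condition cannot be replaced by positive correlation of increasing functions. Take the $\beta$-model with edge log odds $\phi_i+\phi_j$, where the $\phi_i$ are i.i.d.\ signs. This graph is invariant under relabeling. It is an increasing function of independent variables, so increasing functions are positively correlated. Yet its scaled degrees cluster around two different values. The two star model is also a mixture of $\beta$-models \cite{M}, but its auxiliary variables are dependent.

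The results are also false for directed graphs. Let the rows of the adjacency matrix be independent, each an equal mixture of i.i.d.\ Bernoulli$(1/3)$ and i.i.d.\ Bernoulli$(2/3)$ sequences. This law is invariant under relabeling and satisfies the lattice condition. Again the scaled out-degrees cluster around two values.

\section{Conclusion}

Vertex symmetry and the lattice condition force a strictly positive random graph model to behave like an Erd\H{o}s--R\'enyi graph with a random parameter, whenever $n\min(\rho,1-\rho)\gg\log^6n$. In this range, a symmetric model with clustering or unequal degrees at leading order must have some repulsion between edges.

The exponents in \eqref{width} are not claimed to be optimal. Section 5.2 leaves a gap between $\log n$ and $\log^6n$ for the mean degree. For dense graphs the width obtained is $n^{-1/5+o(1)}$, while \cite{W} suggests $n^{-1/2+o(1)}$. Closing these gaps remains open.

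\section{Appendix}

This appendix proves Lemma \ref{block}. The idea is to raise the degrees of the vertices one at a time. Two vertices share a pair, and this makes the free energy strictly convex in the number of raised vertices, unless raised and unraised vertices have the same edge density.

Let $m\ge4$ and $\lambda>0$, and let $\Q$ be a ferromagnetic distribution on graphs with vertex set $[2m]$. For $0\le j\le2m$, define
\[
T_j:=E_{[j]}-E_{[2m]\setminus[j]},\qquad c_j:=\log\E_\Q\,\ee^{\lambda T_j},\qquad\Q_j(x):=\ee^{\lambda T_j(x)-c_j}\Q(x).
\]
Write $\E_j$ for expectation under $\Q_j$, and put $s_j=c_{j+1}-c_j$. Each $\Q_j$ satisfies the lattice condition and is invariant under permutations which preserve $[j]$. Since $T_{j+1}-T_j=d_{j+1}$, the $\Q_j$ increase stochastically with $j$. Hence
\[
a_j:=\Q_j(\{1,2\}\in X)\qquad\text{and}\qquad b_j:=\Q_j(\{2m-1,2m\}\in X)
\]
are non-decreasing in $j$. Under $\Q_j$, every pair inside $[j]$ has probability $a_j$, and every pair disjoint from $[j]$ has probability $b_j$. Jensen's inequality gives
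\begin{equation}\label{jensen}
c_j\le\lambda\E_jT_j,\qquad\lambda\E_jd_{j+1}\le s_j\le\lambda\E_{j+1}d_{j+1}.
\end{equation}

\begin{lem}\label{shared}
For $1\le j\le2m-1$, one has $s_j-s_{j-1}\ge\big(\sqrt{a_{j+1}}-\sqrt{b_{j-1}}\big)^2$.
\end{lem}

\begin{proof}
Let $f=\{j,j+1\}$. Split $\ee^{c_i}=Z_i^0+Z_i^1$ according to whether $f$ is absent or present. Under $\Q_{j-1}$ conditioned on the state of $f$, the functions $\ee^{\lambda d_j}$ and $\ee^{\lambda d_{j+1}}$ are increasing and have the same mean. The FKG inequality gives $(Z_j^h)^2\le Z_{j+1}^hZ_{j-1}^h$ for $h=0,1$. Taking square roots and adding,
\[
\ee^{c_j}\le\ee^{(c_{j+1}+c_{j-1})/2}\Big[\sqrt{a_{j+1}b_{j-1}}+\sqrt{(1-a_{j+1})(1-b_{j-1})}\Big].
\]
The bracket is at most $1-\frac12(\sqrt{a_{j+1}}-\sqrt{b_{j-1}})^2$. Taking logarithms proves the lemma.
\end{proof}

Two bounds follow from Lemma \ref{shared}. The first will be used for large relative deviations of the density, and the second for small ones.

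\begin{lem}\label{crude}
For $\delta\in(0,1)$ there is $m_0(\delta)$ such that for $m\ge m_0(\delta)$, $q\in[m^{-3},1]$ and $\lambda=\delta^3/(1000\log(2/q))$,
\[
\log\E_\Q\exp\big(\lambda(T_m-\delta|X|)\big)\le\lambda qm^2.
\]
\end{lem}

\begin{proof}
Use the notation above for the ferromagnetic distribution proportional to $\ee^{-\lambda\delta|x|}\Q(x)$. The numbers $\log\E_\Q\exp(\lambda(T_j-\delta|X|))$ increase with $j$, and by Jensen's inequality they are at most $\lambda\E_j(T_j-\delta|X|)$. So if the lemma fails, then
\[
\E_j(T_j-\delta|X|)>qm^2\qquad\text{for all }j\ge m.
\]
Taking $j=m$ gives $a_m\ge q$. Let $i_0=\lfloor\delta(m-1)/10\rfloor$. For $m\le j\le m+i_0$, the same inequality gives
\[
b_j\le(1-\delta)\frac{\binom j2}{\binom{2m-j}2}\,a_j\le(1-\delta)\Big(\frac{10+\delta}{10-\delta}\Big)^2a_j\le\Big(1-\frac\delta2\Big)a_j.
\]
Thus $b_{j-1}\le(1-\delta/2)a_{j+1}$, and Lemma \ref{shared} gives $s_j-s_{j-1}\ge\delta^2a_{j+1}/16$ for these $j$.

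Under $\Q_j$, each pair containing $j$ has probability at most $a_{j+1}$. Indeed, by symmetry its other endpoint may be taken in $[j+1]$, and $\Q_{j+1}$ dominates $\Q_j$. So $s_{j-1}\le2m\lambda a_{j+1}$ by \eqref{jensen}.

Put $u_j=q+s_j/(2m\lambda)\in[q,2]$. For $m\le j\le m+i_0$, one has $u_{j-1}\le2a_{j+1}$, and therefore
\[
u_j\ge(1+\gamma)u_{j-1},\qquad\gamma:=\frac{\delta^2}{64m\lambda}.
\]
It follows that $(i_0+1)\log(1+\gamma)\le\log(2/q)$. But $\gamma\to0$ as $m\to\infty$, uniformly in $q\in[m^{-3},1]$, and $(i_0+1)\gamma\ge1.5\log(2/q)$ for large $m$. This is a contradiction.
\end{proof}

\begin{lem}\label{fine}
Let $p^\pm$ be the edge probability under the distribution proportional to $\ee^{\pm\lambda|x|}\Q(x)$. For all $\lambda>0$ and $\varepsilon\in(0,1/2]$,
\[
\log\E_\Q\,\ee^{\lambda T_m}\le\lambda m^2\big[2\varepsilon(p^+-p^-)+\lambda p^+/\varepsilon^2\big].
\]
\end{lem}

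\begin{proof}
Put $R=p^+-p^-$. The two distributions in the statement are $\Q_{2m}$ and $\Q_0$, so all $a_j$ and $b_j$ lie in $[p^-,p^+]$. Let $g_j=|a_{j+1}-b_{j-1}|\ge a_j-b_j$. Summing Lemma \ref{shared} over $j$ and using \eqref{jensen},
\begin{equation}\label{gaps}
\sum_{j=1}^{2m-1}g_j^2\le4p^+(s_{2m-1}-s_0)\le8\lambda mp^+R.
\end{equation}
The sequence $c_j$ is convex, and $\E_jT_j=\binom j2a_j-\binom{2m-j}2b_j$. So for each integer $0\le i<\varepsilon m$, \eqref{jensen} gives
\begin{align*}
\frac{2c_m}\lambda&\le\E_{m+i}T_{m+i}+\E_{m-i}T_{m-i}\\
&=i(2m-1)(a_{m+i}-b_{m-i})+\tbinom{m-i}2\big[(a_{m+i}-b_{m+i})+(a_{m-i}-b_{m-i})\big]\\
&\le2\varepsilon m^2R+\tfrac12m^2(g_{m+i}+g_{m-i}).
\end{align*}
There are at least $\varepsilon m$ such $i$. By \eqref{gaps} and the Cauchy--Schwarz inequality, the averages of $g_{m+i}$ and of $g_{m-i}$ over them are each at most
\[
\sqrt{8\lambda p^+R/\varepsilon}\le2\varepsilon R+\lambda p^+/\varepsilon^2.
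\]
Averaging over $i$ proves the lemma.
\end{proof}

At a phase transition, $p^+-p^-$ can be large however small $\lambda$ is. To prevent this, Lemma \ref{fine} will be applied after conditioning on a disjoint induced subgraph, in the spirit of the pinning method \cite{Mo}. The strength of this conditioning is controlled by the very inequality being proved, and the small factor $\varepsilon$ allows the argument to close.

For a distribution $\nu$ on graphs, let $\mathrm{KL}(\nu)=\sum_x\nu(x)\log(\nu(x)/\P(x))$. Recall the Gibbs inequality $\E_\nu f\le\mathrm{KL}(\nu)+\log\E\,\ee^f$.

\begin{lem}\label{entropy}
There are absolute constants $K$ and $n_0$ with the following property. Let $n\ge n_0$, let $\P$ be ferromagnetic, and let $q\in[n^{-2},1]$. Then for every $\nu$ and every $U\subset[n]$ with $|U|\ge\lfloor n/4\rfloor$,
\[
\big(\E_\nu[\rho_U-\rho]\big)^2\le K\log(2/q)\,(\E_\nu\rho+q)\,\frac{\mathrm{KL}(\nu)+1}N.
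\]
\end{lem}

\begin{proof}
Put $m=\lfloor n/4\rfloor$, $r(\nu)=\E_\nu\rho+q$ and $\kappa(\nu)=(\mathrm{KL}(\nu)+1)/N$. For large $n$ one has $N\le9m^2$ and $\binom m2\ge m^2/3$. Let
\[
K_*:=\max_{\nu,\ |U|\ge m}\frac{(\E_\nu[\rho_U-\rho])^2}{r(\nu)\kappa(\nu)}.
\]
The maximum is attained, by compactness. Fix a maximizer $(\nu,U)$, write $r=r(\nu)$ and $\kappa=\kappa(\nu)$, and define $\delta>0$ by $|\E_\nu[\rho_U-\rho]|=\delta r$. Then $K_*=\delta^2r/\kappa$. Also $\delta\le27$, because $0\le\rho_U\le27\rho$.

Both $\rho_U$ and $\rho$ are averages of densities of $m$-sets. So there are two $m$-sets whose mean densities under $\nu$ differ by at least $\delta r$. Compare both with a third $m$-set disjoint from them. This gives disjoint $m$-sets $A_1,A_2$ with $\E_\nu[\rho_{A_1}-\rho_{A_2}]\ge\delta r/2$. Relabel so that $A_1=[m]$ and $A:=A_1\cup A_2=[2m]$. Then
\begin{equation}\label{dev}
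\E_\nu T_m\ge\delta rm^2/6.
\end{equation}

\emph{Case 1: $\delta\ge10^{-3}$.} Let $\delta'=10^{-3}/120$. Apply Lemma \ref{crude} to the law of $X[A]$, with $\delta'$ and $\delta'q$ in place of $\delta$ and $q$. The resulting $\lambda$ is at least $c/\log(2/q)$ for an absolute $c>0$. By the Gibbs inequality and \eqref{dev},
\[
9m^2\kappa\ge\mathrm{KL}(\nu)\ge\lambda m^2\big(\delta r/6-9\delta'r-\delta'q\big)\ge\lambda m^2\delta r/12.
\]
Hence $K_*\le108\delta/\lambda$, which is at most an absolute constant times $\log(2/q)$.

\smallskip
\emph{Case 2: $\delta<10^{-3}$.} Set $\lambda=108\delta/K_*=108\kappa/(\delta r)$, and fix an $m$-set $B$ disjoint from $A$. Define distributions $\nu^\pm$ as follows. The graph $X[B]$ has the same law as under $\nu$. Given $X[B]$, the law of $X$ is proportional to $\ee^{\pm\lambda E_A}\,\P(\,\cdot\mid X[B])$. Let $\bar p^\pm=\E_{\nu^\pm}\rho_A$ and $R=\bar p^+-\bar p^-$.

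For each value of $X[B]$, apply the Gibbs inequality to the conditional laws, and apply Lemma \ref{fine} to the conditional law of $X[A]$ under $\P$. Averaging under $\nu$ and using the chain rule for relative entropy gives
\[
\lambda\E_\nu T_m\le\mathrm{KL}(\nu)+\lambda m^2\big[2\varepsilon R+\lambda\bar p^+/\varepsilon^2\big].
\]
Since $\mathrm{KL}(\nu)\le9m^2\kappa=\lambda m^2\delta r/12$, \eqref{dev} yields
\begin{equation}\label{close}
\delta r/12\le2\varepsilon R+\lambda\bar p^+/\varepsilon^2.
\end{equation}

It remains to bound $R$ and $\bar p^+$. Given $X[B]$, Jensen's inequality shows that the relative entropy of either tilted law is at most $\lambda$ times the absolute change in the mean of $E_A$. The untilted mean lies between the two tilted ones. So the chain rule gives $\kappa(\nu^\pm)\le\kappa+\lambda R$.

Let $u$ be the maximum of $|\E_{\nu^\pm}[\rho_V-\rho]|$ over both signs and all $|V|\ge m$. The mean of $\rho_B$ is the same under $\nu$, $\nu^+$ and $\nu^-$. It is at most $\E_\nu\rho+\delta r$, by the maximality of $U$. Therefore
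\[
R\le4u,\qquad r(\nu^\pm)\le2r+u,\qquad\bar p^+\le2r+2u.
\]
The definition of $K_*$, applied to $\nu^\pm$, now gives
\[
u^2\le K_*(2r+u)(\kappa+4\lambda u)=(2r+u)(\delta^2r+432\,\delta u).
\]
Since $\delta<10^{-3}$, this implies $u^2/2\le2\delta^2r^2+865\,\delta ru$, and so $u\le2000\,\delta r$. Thus $R\le8000\,\delta r$ and $\bar p^+\le6r$. Taking $\varepsilon=10^{-6}$ in \eqref{close} gives
\[
\frac{\delta r}{24}\le\frac{6\lambda r}{\varepsilon^2}=\frac{648\,\delta r}{\varepsilon^2K_*}.
\]
So in this case $K_*$ is bounded by an absolute constant.
\end{proof}

\begin{proof}[Proof of Lemma \ref{block}]
Split the event into four, according to the sign of $\rho_U-\rho$ and to whether $\rho_V\le2q$ or $1-\rho_V\le2q$. By passing to complements, it is enough to treat
\[
\mathcal A=\{\pm(\rho_U-\rho)\ge t,\ \rho_V\le2q\}
\]
for a fixed sign. Assume $\mathcal A$ is non-empty, and let $\nu=\P(\,\cdot\mid\mathcal A)$, so that $\mathrm{KL}(\nu)=-\log\P(\mathcal A)$.

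Let $u$ be the larger of $|\E_\nu[\rho_U-\rho]|$ and $|\E_\nu[\rho_V-\rho]|$. Then $u\ge t$ and $\E_\nu\rho\le2q+u$. Lemma \ref{entropy} gives
\[
1-\log\P(\mathcal A)\ge\frac N{K\log(2/q)}\cdot\frac{u^2}{3q+u}\ge\frac N{3K\log(2/q)}\cdot\frac{t^2}{q+t}.
\]
Since $4\ee<11$, the lemma follows with $c_0=\min(1,1/(3K))$.
\end{proof}

\end{document}
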